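\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\diam}{\operatorname{diam}}

\title{A Square-Root Law for Communication in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed optimization methods are called communication-optimal when they minimize the number of rounds, although a round uses every link of the network. We determine how many messages are needed, link by link, on every network of $M$ clients, up to factors polylogarithmic in $M$. A cut that separates a fraction $w\le1/2$ of the clients must carry about $\sqrt w$ times as many messages as an optimal single-machine method takes iterations. This holds for randomized methods with any number of local steps and messages of any size. Conversely, any link budgets that satisfy these cut conditions suffice. The law covers strongly convex, convex, and nonconvex objectives. For nonconvex objectives on trees it is sharp up to a constant. On a square grid with condition number $\kappa\ge M$, the total number of messages is $\widetilde\Theta(\sqrt{M\kappa})$, as on a complete graph. Round-optimal gossip methods send $M$ times more. Our convex algorithm combines a Lagrangian with a negative penalty, evaluated by local steps, with clients sampled by a branching process.
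\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{objective}
\min_{x\in\R^n}F(x):=\frac1M\sum_{m=1}^MF_m(x).
\end{equation}
The $M\ge2$ clients are the vertices of a connected graph. Client $m$ can query only its own function $F_m$, and information travels along the links.

Local steps are meant to exchange communication for computation. Yang et al.~\cite{yang} obtain them as the inner loop of a primal-dual method. For strongly convex problems they need $\widetilde O(\sqrt{\kappa/(1-\sigma_2)})$ rounds, where $\kappa$ is the condition number and $1-\sigma_2$ is the spectral gap of the network. This matches the lower bound of~\cite{scaman}, and they prove analogous results for convex and nonconvex problems.

These results leave open how much must be transmitted on a given network. A round uses all links, and the lower bound concerns the worst graph with a given gap. On a star, variance reduction already does better than contacting every client in every round: $\widetilde O(M+\sqrt{M\kappa})$ messages suffice~\cite{katyusha,defazio}. On a sparse network, reaching a sampled client takes many hops, and much of this saving disappears. To our knowledge, the optimal number of messages was unknown even for a square grid.

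\paragraph{Our Contributions.}
Let $\mathcal N$ denote the single-machine iteration complexity. It is $\sqrt\kappa\log(1/\epsilon)$, $\sqrt{LR^2/\epsilon}$, or $L\Delta/\epsilon^2$ in the three settings defined in Section~\ref{sec:prelim}. Apart from additive terms, a cut with a fraction $w$ of the clients on its smaller side needs $\sqrt w\,\mathcal N$ messages. Up to logarithmic factors, there is no other obstruction.

(A) Hierarchical: On any tree, we meet the requirements of all links with one algorithm. For convex and strongly convex problems, the leading term is $O(\sqrt{w\log M}\,\mathcal N)$ (Corollary~\ref{cor:total}). For nonconvex problems it is $O(\sqrt w\,\mathcal N)$ (Theorem~\ref{thm:nc}). Gradients may be stochastic, and each message contains at most four vectors.

(B) Decentralized: On any graph, we prove that the cut conditions are necessary (Theorem~\ref{thm:lower}) and, up to polylogarithmic factors in $M$, sufficient (Theorem~\ref{thm:main}). The optimal total communication, with arbitrary link prices, is therefore given by an explicit linear program up to such factors. Table~\ref{table} lists some consequences.

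\begin{table}[t]
\centering
\caption{Total messages for strongly convex problems with $\kappa\ge M$, without logarithmic factors. The first three rows are our message counts for existing methods. Katyusha uses batches of $\sqrt M$ clients, reached through a shortest connecting tree.}
\label{table}
\medskip
\begin{tabular}{lccc}
\toprule
Algorithm & Path & Square grid & Cubic grid\\
\midrule
Round-optimal gossip \cite{scaman,yang} & $M^2\sqrt\kappa$ & $M^{3/2}\sqrt\kappa$ & $M^{4/3}\sqrt\kappa$\\
Accelerated gradient on a spanning tree & $M\sqrt\kappa$ & $M\sqrt\kappa$ & $M\sqrt\kappa$\\
Katyusha \cite{katyusha} with routing & $M\sqrt\kappa$ & $M^{3/4}\sqrt\kappa$ & $M^{2/3}\sqrt\kappa$\\
\midrule
This paper, upper and lower bounds & $M\sqrt\kappa$ & $\sqrt{M\kappa}$ & $\sqrt{M\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Rounds:}
Lower bounds on rounds appear in~\cite{arjevani,scaman,lu}, and local methods with matching rates in~\cite{proxskip,yang}. Recent work sharpens the stochastic theory~\cite{sun,kluger}. Tyurin~\cite{tyurin} studies running time under bandwidth limits, which is a different measure from ours.

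\paragraph{Messages:}
On a star, counting messages is close to counting oracle calls for a finite sum. The optimal counts are known for convex~\cite{ws,katyusha,defazio} and nonconvex~\cite{spider,page} sums, and they correspond to our cuts with $w=1/M$. Token methods~\cite{hendrikx} and asynchronous gossip~\cite{dadao} give upper bounds on other graphs. For averaging, order-optimal message counts on grids are known~\cite{benezit}. Combining two-party lower bounds through a cut program and a metric embedding comes from communication complexity~\cite{crr}.

\paragraph{Techniques:}
Our reformulation applies the quadratic consensus penalty of~\cite{hanzely} to sup-convolutions~\cite{lasry} of the local functions, which makes the penalty exact. We minimize it by linear coupling~\cite{coupling}, using a multilevel preconditioner in the spirit of~\cite{bpx}. The preconditioner is matched to the second-moment kernel of percolation on a tree~\cite{lyons}. Our nonconvex method builds on nested variance reduction~\cite{snvrg}, and uses second differences to avoid a logarithmic loss. The lower bound uses the hidden chains of~\cite{arjevani,ws,carmon}. The passage from trees to graphs follows~\cite{frt,racke}.

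\section{Preliminary}\label{sec:prelim}

\paragraph{Notation and Acronyms}
We write (SC), (C), and (NC) for the strongly convex, convex, and nonconvex settings. For $X,Y\in(\R^n)^M$, let $\langle X,Y\rangle=\frac1M\sum_m\langle X_m,Y_m\rangle$ and $\bar X=\frac1M\sum_mX_m$. A vector $x$ is identified with $(x,\dots,x)$. The letters $c,C$ denote positive absolute constants, and $\log$ has base two.

A \emph{cut} is a nonempty proper subset $S\subset[M]$. Its set of crossing links is $\partial S$, and its weight is
\[
w(S)=\min\{|S|,M-|S|\}/M.
\]

\begin{assumption}\label{assum}
Client $m$ has an unbiased gradient oracle $g_m$ with variance at most $\sigma^2$. With $F^*=\inf F$, one of the following holds.
\begin{itemize}
\item \textbf{(SC)} Each $F_m$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $F(0)-F^*\le\Delta$. We set $\kappa=L/\mu\ge2$.
\item \textbf{(C)} Each $F_m$ is convex and $L$-smooth, and $F$ has a minimizer of norm at most $R$. We set $\kappa=LR^2/\epsilon$.
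\item \textbf{(NC)} $\frac1M\sum_m\|\nabla F_m(x)-\nabla F_m(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$, and $F(0)-F^*\le\Delta$.
\end{itemize}
The goal is $\E F(\hat x)-F^*\le\epsilon$ in (SC) and (C), and $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in (NC). The ratio $\Delta/\epsilon$, $LR^2/\epsilon$, or $L\Delta/\epsilon^2$, respectively, exceeds a sufficiently large absolute constant.
\end{assumption}

\paragraph{Model}
Clients know the graph and the parameters, and they share random bits. In each round, every client makes adaptive oracle calls and may then send messages to any of its neighbors. Client~1 outputs $\hat x$. An algorithm is \emph{correct} if it meets the goal on all instances in all dimensions. Its numbers of rounds and oracle calls may be arbitrarily large, but must be bounded independently of the dimension.

Let $N_e$ be the number of messages on link $e$, and let $N(S)=\sum_{e\in\partial S}N_e$. The requirement of a cut of weight $w$ will be
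\begin{equation}\label{eq:gamma}
\Gamma(w)=1+\begin{cases}
\ln(\Delta/\epsilon)\big/\ln\bigl(1+(w\kappa)^{-1/2}\bigr)&\text{(SC)},\\
\sqrt{wLR^2/\epsilon}&\text{(C)},\\
\sqrt w\,L\Delta/\epsilon^2&\text{(NC)}.
\end{cases}
\end{equation}
In (SC), $\Gamma(w)=\Theta(\sqrt{w\kappa}\log(\Delta/\epsilon))$ whenever $w\kappa\ge1$.

We use the tree embedding of Fakcharoenphol, Rao and Talwar, stated in terms of its underlying decomposition. A family of sets is \emph{laminar} if any two members are nested or disjoint. We write $S^+$ for the smallest member strictly containing $S$.

\begin{theorem}[\cite{frt}]\label{thm:frt}
For every metric $d$ on $[M]$, there is a random laminar family $\mathcal L$, containing $[M]$ and all singletons, such that for all $u,v$,
\[
\E\sum_{S\in\mathcal L:\,|S\cap\{u,v\}|=1}\diam(S^+)\le C\log M\cdot d(u,v)\qquad(u\ne v),
\]
and always $\sum_{S\in\mathcal L:\,u\in S\ne[M]}\diam(S^+)\le C\diam([M])$.
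\end{theorem}

\section{Hierarchical Optimization}\label{sec:tree}

In this section the network is a tree. Its leaves are clients, and its other vertices are clients or relays without data. We root it at a centroid, so that the set $I_e$ of clients below any link $e$ has size at most $M/2$. Put $w_e=|I_e|/M$.

\subsection{A Primal-Dual Algorithm}

Consider (SC) or (C). Given $X\in(\R^n)^M$, regard $x=\bar X$ as the model and $\lambda_m=2L(X_m-\bar X)$ as multipliers. Define
\begin{align}
\Phi(X)&=\frac1M\sum_m\max_y\bigl\{F_m(y)+\langle\lambda_m,y-x\rangle-L\|y-x\|^2\bigr\}\nonumber\\
&=\frac1M\sum_m\max_y\bigl\{F_m(y)-L\|y-X_m\|^2\bigr\}+L\|X-\bar X\|^2.\label{eq:phi}
\end{align}
This is an augmented Lagrangian with a negative penalty. Each inner problem is strongly concave, has condition number at most two, and needs no communication. The model and the multipliers are then minimized together.

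\begin{prop}\label{prop:phi}
Let $x^*$ minimize $F$, and let $y_m$ be the maximizers in \eqref{eq:phi}.
\begin{enumerate}
\item[(a)] $\Phi$ is convex and $4L$-smooth, and $r=\nabla\Phi(X)$ has entries $r_m=2L(y_m-\bar X)$.
\item[(b)] $F(\bar X)\le\Phi(X)$. If $X_m=x-\nabla F_m(x)/(2L)$ for some $x$ and all $m$, then $\Phi(X)\le F(x)$.
\item[(c)] $\Phi(X)-F^*\le\langle\bar r,\bar X-x^*\rangle+\|r\|^2/(4L)$.
\end{enumerate}
\end{prop}

By (b), the reformulation is exact. By (c), only the mean $\bar X$ is ill-conditioned, so only the root needs momentum.

\paragraph{Branching samples}
Fix $q\in[1/3,1/2]$ and an integer $J\ge0$ with $4^J\le M$. Our default is $q=1/2$. Number the clients in depth-first order, so that each $I_e$ is an interval. We may assume that $4^J$ divides $M$. Otherwise we append fewer than $M$ clients with zero functions, simulated by the root, which changes only constants.

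For $0\le j\le J$, split $[M]$ into $4^j$ equal intervals, called the \emph{cells} of level $j$. The cell $[M]$ is always active. Each of the four children of an active cell is active independently with probability $q$. A client is active if its level-$J$ cell is, which has probability $p=q^J$. For $v\in(\R^n)^M$, put $\hat v_m=v_m/p$ for active clients and $\hat v_m=0$ for the others.

Let $\Pi_j$ be the orthogonal projection that averages over each level-$j$ cell. Define
\[
\Lambda=\sum_{j=0}^J(2q)^{-2j},\qquad
P=\sum_{j=0}^J(4q)^{-j}\Pi_j+\Lambda p\,I,\qquad
\alpha=\frac1{72L\Lambda},
\]
and $\|v\|_P^2=\langle v,Pv\rangle$. For $q=1/2$ we have $\Lambda=J+1$.

Active clients cluster together, so they are cheap to reach but strongly correlated. The next lemma shows that the resulting variance is bounded by the quantity that a step preconditioned by $P$ gains.

\begin{lemma}\label{lem:sample}
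We have $\Lambda pI\preceq P\preceq8I$. For every fixed $v$,
\[
\E\hat v=v,\qquad\E\|\Pi_0\hat v\|^2\le\|v\|_P^2,\qquad\E\|P\hat v\|^2\le9\Lambda\|v\|_P^2.
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Branching Primal-Dual Method}\label{alg:bpd}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y^0\in(\R^n)^M$, $z^0\in\R^n$, $A_0>0$, local stepsize $\tau\in(0,1]$
\For{$t=0,\dots,T-1$}
\State $a_t=\min\{pA_t/72,\sqrt{\alpha A_t/2}\}$ and $A_{t+1}=A_t+a_t$
\State $X^t=Y^t+\frac{a_t}{A_{t+1}}(z^t-\bar Y^t)$
\State Draw a new branching sample and set $\hat r=0$
\For{each active client $m$}
\State Starting from $y=\bar X^t$, repeat $K$ times: $y\gets(1-\tau)y+\tau\bigl(X_m^t+\frac1{2L}g_m(y)\bigr)$
\State $\tilde r_m=2L(y-\bar X^t)$ and $\hat r_m=\tilde r_m/p$
\EndFor
\State $Y^{t+1}=X^t-\alpha P\hat r$ and $z^{t+1}=z^t-a_t\Pi_0\hat r$
\EndFor
\State \textbf{Output:} $\bar Y^T$
\end{algorithmic}
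\end{algorithm}

\paragraph{Implementation}
Algorithm~\ref{alg:bpd} changes every entry of $Y$, but contacts only active cells. We store $Y_m=u_m+\sum_{Q\ni m}u_Q$, where $Q$ ranges over cells. Client $m$ holds $u_m$. The vector $u_Q$ is held by the \emph{host} of $Q$, the lowest common ancestor of its clients. The root hosts $[M]$ and also holds $z$ and $\bar Y$. Line~4 changes only data at the root.

In a downward pass, each active host forwards $\bar X^t$ and the running sum of the vectors $u_Q$ to the hosts of its active children. Level-$J$ hosts forward them to their clients. In an upward pass, the vectors $\hat r_m$ are added along the same routes. Each active host thereby learns its cell average of $\hat r$ and applies its term of $P$, and each active client applies the term $\Lambda pI$. Since $\Pi_0P$ is a multiple of $\Pi_0$, the root can update $\bar Y$.

\begin{lemma}\label{lem:link}
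Let $\gamma=\log_4(1/q)$. One iteration sends at most $24w_e^\gamma+4p$ messages over link $e$ in expectation.
\end{lemma}

\subsection{Convergence Analysis for the Branching Method}

\begin{theorem}[Outer-loop Complexity]\label{thm:outer}
Suppose that in each iteration, conditionally on the past, the local steps give
\begin{equation}\label{eq:inexact}
\E\|\tilde r_m-r_m\|^2\le\frac p{20T}\|r_m\|^2+\delta,\qquad r=\nabla\Phi(X^t).
\end{equation}
Then
\[
\E\Phi(Y^T)-F^*\le\frac3{A_T}\E\Bigl[A_0\bigl(\Phi(Y^0)-F^*\bigr)+\tfrac12\|z^0-x^*\|^2\Bigr]+15\alpha T^2\delta.
\]
\end{theorem}

\begin{lemma}[Inner-loop Complexity]\label{lem:inner}
Condition \eqref{eq:inexact} holds for $\tau=\min\{1,\delta/(2\sigma^2)\}$ and $K\ge\tau^{-1}\ln(20T/p)$.
\end{lemma}

\begin{corollary}[Total Complexity]\label{cor:total}
With $q=1/2$ and suitable parameters, Algorithm~\ref{alg:bpd}, restarted in (SC), is correct. Simultaneously for all links $e$,
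\begin{itemize}
\item \textbf{(SC)} $\E N_e=O\bigl(\sqrt{\log M}\,(1+\sqrt{w_e\kappa})\log(\Delta/\epsilon)\bigr)$;
\item \textbf{(C)} $\E N_e=O\bigl(\sqrt{w_e\kappa\log M}+\log M\bigr)$.
\end{itemize}
Each activation uses $K=O\bigl((1+\kappa\sigma^2/(L\epsilon))\log\kappa\bigr)$ local steps.
\end{corollary}

\begin{remark}
A client is activated $\widetilde O(1+\sqrt{\kappa/M})$ times in expectation. With exact gradients, the total work is therefore $\widetilde O(M+\sqrt{M\kappa})$ gradient evaluations. This is the optimal finite-sum complexity~\cite{ws} up to logarithmic factors.
\end{remark}

\subsection{Nonconvex Objectives}

In (NC), the root runs gradient descent with an estimated gradient. Write $G_t=(\nabla F_m(x^t))_m$, with $G_t=G_0$ for $t<0$, and let $t_j=2^j\lfloor t/2^j\rfloor$. For a multiple $s$ of $h=2^j$, define
\[
B_{j,s}=G_s-2G_{s-h}+G_{s-2h},\qquad
V_{j,s}=\begin{cases}\frac12B_{j,s}&\text{if $s/h$ is even},\\
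B_{j,s}+\frac12B_{j,s-h}&\text{if $s/h$ is odd}.\end{cases}
\]
A client can compute its entry of $V_{j,s}$ from four iterates. Appendix~\ref{app:nc} verifies the identity
\begin{equation}\label{eq:identity}
G_t=G_0+\sum_{j:\,2^j\le t}\frac{t-t_{j+1}}{2^j}V_{j,t_j}.
\end{equation}
Algorithm~\ref{alg:nc} estimates the $j$th term from $4^j$ clients, once every $2^j$ iterations.

\begin{algorithm}[t]
\caption{Multiscale Gradient Descent}\label{alg:nc}
\begin{algorithmic}[1]
\State Set $x^0=0$ and collect $g^0=\nabla F(0)$ at the root
\For{$t=0,\dots,T-1$}
\For{each $j\ge0$ such that $t$ is a positive multiple of $2^j$}
\State Draw $4^j$ clients uniformly with replacement and send them the required iterates
\State Collect the average $\widehat V_{j,t}$ of their entries of $V_{j,t}$
\EndFor
\State $x^{t+1}=x^t-\frac1{16L}g^t$, where $g^t=g^0+\sum_{j:\,2^j\le t}\frac{t-t_{j+1}}{2^j}\widehat V_{j,t_j}$
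\EndFor
\State \textbf{Output:} $x^t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nc}
In (NC), take $T=\lceil64L\Delta/\epsilon^2\rceil$ and replace each gradient evaluation by an average of $K=\lceil 1+C\sigma^2/\epsilon^2\rceil$ fresh oracle calls. Then Algorithm~\ref{alg:nc} is correct, and $\E N_e\le2+8\sqrt{w_e}\,T$ for every link.
\end{theorem}

In all three settings we have thus obtained
\begin{equation}\label{eq:tree}
\E N_e\le C\chi\,\Gamma(w_e),\qquad
\chi=\begin{cases}1&\text{in (NC)},\\
\log^{1/2}M&\text{in (SC) if $\kappa\ge M$, and in (C) if $\kappa\ge M\log M$},\\
\log^{3/2}M&\text{otherwise}.\end{cases}
\end{equation}

\section{Decentralized Optimization}

We now allow any connected graph. The lower bound holds for any weighted collection of cuts on a single instance, which lets us add up their costs.

\begin{theorem}[Lower Bound]\label{thm:lower}
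Fix a setting in Assumption~\ref{assum} and nonnegative weights $\omega_S$ on the cuts. For every correct algorithm, even with exact values and gradients and messages of unlimited size, there is an instance on which
\[
\E\sum_S\omega_SN(S)\ge c\sum_S\omega_S\Gamma(w(S)).
\]
In (SC), every $F_m$ in this instance is $\mu$-strongly convex.
\end{theorem}

Call a vector of link budgets $b\ge0$ \emph{cut-feasible} if $\sum_{e\in\partial S}b_e\ge\Gamma(w(S))$ for every cut $S$. For link prices $\pi_e>0$, let
\[
\mathrm{LP}(\pi)=\min\Bigl\{\sum_e\pi_eb_e:\ b\text{ is cut-feasible}\Bigr\}.
\]

\begin{theorem}[Square-Root Law]\label{thm:main}
The following hold on every connected graph, in each of (SC), (C), and (NC).
\begin{enumerate}
\item[(a)] If a correct algorithm has $\E N_e\le b_e$ for all links and all instances, then $Cb$ is cut-feasible.
\item[(b)] If $b$ is cut-feasible, then some correct algorithm, with at most four vectors per message, has $\E N_e\le C\chi\log M\cdot b_e$ for all links and all instances.
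\item[(c)] The least worst-case value of $\E\sum_e\pi_eN_e$ over correct algorithms lies between $c\,\mathrm{LP}(\pi)$ and $C\chi\log M\cdot\mathrm{LP}(\pi)$.
\end{enumerate}
If the graph is a tree, $\chi\log M$ can be replaced by $\chi$.
\end{theorem}

\begin{corollary}\label{cor:grid}
Consider (SC) with $\kappa\ge M$ on a grid of fixed dimension $k$ whose side is a power of two. The optimal total number of messages, divided by $\log(\Delta/\epsilon)$, is
\begin{itemize}
\item $\Theta(M\sqrt\kappa)$ for $k=1$;
\item between $\Omega(\sqrt{M\kappa})$ and $O(\sqrt{M\kappa}\log^{3/2}M)$ for $k=2$;
\item $\Theta(\sqrt{M\kappa})$ for $k\ge3$.
\end{itemize}
The lower bound $\Omega(\sqrt{M\kappa})$ holds on every graph.
\end{corollary}

\begin{remark}
Suppose $|\partial S|\ge c\sqrt{|S|}$ whenever $|S|\le M/2$, as on square grids and expanders. For $\kappa\ge M$, Theorem~\ref{thm:main}(b) gives $\widetilde O(\sqrt{\kappa/M})$ expected messages on every link. The load per link thus decreases as the network grows.
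\end{remark}

\begin{remark}
The saving in messages costs only logarithmic factors in rounds. For unit prices, the second bound in Theorem~\ref{thm:frt} shows that an iteration of the algorithm in part~(c) takes $O(D)$ rounds, where $D$ is the diameter. Here several messages may share a link in one round. Since $D=O((1-\sigma_2)^{-1/2}\log M)$~\cite{chung}, this also recovers the round complexities of~\cite{yang} up to logarithmic factors.
\end{remark}

\section{Conclusion and Future Directions}

The communication needed to solve \eqref{objective} on a given network is governed by its cuts. Local steps cannot reduce the traffic across a cut below the square-root law, and all cuts can be served together at nearly that rate.

We have not determined whether the factors $\chi$ and $\log M$ are necessary. Our convex method tolerates noise, but we do not prove linear speedup in its sample complexity. The lower bound concerns oracle algorithms in high dimension, and in (NC) it uses mean-square smoothness. Its analogue for individually smooth nonconvex functions is not settled here.

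\appendix

\section{Proofs for the Hierarchical Setting}

\subsection{Useful Lemmas}

\begin{proof}[Proof for Proposition~\ref{prop:phi}]
(a) Let $H_m(x)=\max_y\{F_m(y)-L\|y-x\|^2\}$. Substituting $y=x+u$ shows that $H_m$ is a supremum of convex functions. The maximizer $y$ is unique, and Danskin's theorem and the optimality condition give
\[
\nabla H_m(x)=2L(y-x)=\nabla F_m(y).
\]
If $g,g'$ are the gradients at $x,x'$, then
\[
\|g-g'\|\le L\|y-y'\|\le L\|x-x'\|+\tfrac12\|g-g'\|.
\]
So $H_m$ is $2L$-smooth. The penalty in \eqref{eq:phi} is convex and $2L$-smooth, with gradient $2L(X-\bar X)$. This proves (a).

(b) Taking $y=\bar X$ in \eqref{eq:phi} gives the first claim. For the second, the optimality condition shows that $y_m=x$ for all $m$. Hence
\[
\Phi(X)=F(x)-L\|X-x\|^2+L\|X-\bar X\|^2\le F(x).
\]

(c) Let $X_m^*=x^*-\nabla F_m(x^*)/(2L)$. Its mean is $x^*$, and $\Phi(X^*)=F^*$ by (b). Put $U=(X^*-x^*)-(X-\bar X)$. Convexity of the $H_m$ and an exact expansion of the penalty give
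\[
F^*\ge\Phi(X)+\langle\bar r,x^*-\bar X\rangle+\langle r,U\rangle+L\|U\|^2.
\]
The last two terms sum to at least $-\|r\|^2/(4L)$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:sample}]
Put $\beta_j=(4q)^{-j}$ and $P_0=\sum_j\beta_j\Pi_j$. Since $q\ge1/3$, we have $\sum_{j\ge i}\beta_j\le4\beta_i$. Also $\Lambda p\le\sum_jq^j(2q)^{-2j}=\sum_j\beta_j\le4$. This proves the bounds on $P$. Unbiasedness is immediate.

Write $m\sim_jm'$ if the two clients share a level-$j$ cell. Then
\[
\|\Pi_jv\|^2=\frac{4^j}{M^2}\sum_{m\sim_jm'}\langle v_m,v_{m'}\rangle.
\]
Let $k$ be the last level with $m\sim_km'$. Both clients are active with probability $q^{2J-k}$, so $\E\langle\hat v_m,\hat v_{m'}\rangle=q^{-k}\langle v_m,v_{m'}\rangle$.

Fix $i$. For $k\ge i$, write $q^{-k}=\sum_{j=i}^k\rho_j$, where $\rho_i=q^{-i}$ and $\rho_j=q^{-j}-q^{1-j}$ for $j>i$. Since $\rho_j\le q^{-j}$,
\[
\E\|\Pi_i\hat v\|^2=4^i\sum_{j\ge i}\rho_j4^{-j}\|\Pi_jv\|^2\le4^i\langle v,P_0v\rangle.
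\]
The case $i=0$ is the second claim. Next, $\Pi_i\Pi_j=\Pi_{\min(i,j)}$ gives
\[
\E\|P_0\hat v\|^2\le8\sum_i\beta_i^2\,\E\|\Pi_i\hat v\|^2\le8\Lambda\langle v,P_0v\rangle.
\]
Finally, $\E\|\Lambda p\hat v\|^2=\Lambda^2p\|v\|^2$. Combine these bounds using $\|a+b\|^2\le\frac98\|a\|^2+9\|b\|^2$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:link}]
The host of a cell $Q$ lies below $e$ exactly when $Q\subseteq I_e$. Thus the route between $Q$ and its parent uses $e$ exactly when $Q$ is a maximal cell contained in $I_e$. Because $I_e$ is an interval, each level has at most six such cells. A level $j$ has none unless $4^{-j}\le w_e$.

The exchange between a level-$J$ host and its clients uses $e$ only if the cell meets $I_e$ without being contained in it. There are at most two such cells. Each use sends one message in each direction, so the expected count is at most
\[
12\sum_{j:\,4^{-j}\le w_e}q^j+4p\le24w_e^\gamma+4p.\qedhere
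\]
\end{proof}

\subsection{Proofs for the Branching Method}

\begin{proof}[Proof for Theorem~\ref{thm:outer}]
Fix an iteration and omit its index, using $+$ for the next iterate. For the analysis, let every client run its local steps, independently of the branching sample. Put $e=\tilde r-r$, and let $\E'$ be the expectation over the sample alone.

By smoothness, Lemma~\ref{lem:sample}, and $18L\Lambda\alpha=1/4$,
\begin{align}
\E'\Phi(Y^+)&\le\Phi(X)-\alpha\langle r,P\tilde r\rangle+\frac\alpha4\|\tilde r\|_P^2\nonumber\\
&=\Phi(X)-\frac\alpha2\|r\|_P^2-\frac\alpha4\|\tilde r\|_P^2+\frac\alpha2\|e\|_P^2\nonumber\\
&\le\Phi(X)-\frac p{144L}\|r\|^2-\frac\alpha4\|\tilde r\|_P^2+4\alpha\|e\|^2.\label{eq:descent}
\end{align}
The same lemma and Young's inequality give
\begin{equation}\label{eq:mirror}
\frac12\E'\|z^+-x^*\|^2\le\frac{1+1/T}2\|z-x^*\|^2-a\langle\bar r,z-x^*\rangle+\frac{Ta^2}2\|e\|^2+\frac{a^2}2\|\tilde r\|_P^2.
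\end{equation}
Line~4 implies $A(X-Y)=a(z-\bar X)$. By convexity, $A(\Phi(X)-\Phi(Y))\le a\langle\bar r,z-\bar X\rangle$. Adding $a$ times Proposition~\ref{prop:phi}(c), we obtain
\begin{equation}\label{eq:couple}
A^+(\Phi(X)-F^*)\le A(\Phi(Y)-F^*)+a\langle\bar r,z-x^*\rangle+\frac a{4L}\|r\|^2.
\end{equation}

Let $W=A(\Phi(Y)-F^*)+\frac12\|z-x^*\|^2$, a sum of two nonnegative terms. Add $A^+$ times \eqref{eq:descent} to \eqref{eq:mirror} and \eqref{eq:couple}. Since $a^2\le\alpha A^+/2$ and $a\le pA^+/72$,
\[
\E'W^+\le(1+1/T)W+A^+\Bigl(5T\alpha\|e\|^2-\frac p{288L}\|r\|^2\Bigr).
\]
By \eqref{eq:inexact} and $\Lambda\ge1$, the last bracket has expectation at most $5T\alpha\delta$. Iterating and using $(1+1/T)^T\le3$ gives $\E W_T\le3\E W_0+15\alpha T^2A_T\delta$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:inner}]
The map $y\mapsto X_m+\nabla F_m(y)/(2L)$ is a $\frac12$-contraction with fixed point $y_m$. Let $d_k$ be $4L^2$ times the mean squared distance from the $k$th local iterate to $y_m$. Then $d_0=\|r_m\|^2$ and
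\[
d_{k+1}\le(1-\tau/2)^2d_k+\tau^2\sigma^2.
\]
Since $(1-\tau/2)^2\le\min\{\exp(-\tau),1-3\tau/4\}$,
\[
\E\|\tilde r_m-r_m\|^2=d_K\le\exp(-\tau K)\|r_m\|^2+\tfrac43\tau\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:total}]
While $A_t\le A^\dagger:=36/(L\Lambda p^2)$, each iteration multiplies $A_t$ by $1+p/72$. Afterwards,
\[
\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a_t}{3\sqrt{A_t}}=\frac13\sqrt{\alpha/2}.
\]
Hence a target value $A$ is reached after
\begin{equation}\label{eq:T}
T=O\Bigl(p^{-1}\log\bigl(2+\min\{A,A^\dagger\}/A_0\bigr)+\sqrt{L\Lambda A}\Bigr)
\end{equation}
iterations.

In both settings below, $T=O(\sqrt{\kappa\Lambda})$. We can therefore choose $\delta=cL\epsilon/\kappa$ so that $15\alpha T^2\delta\le\epsilon/4$. Lemma~\ref{lem:inner} gives the stated $K$, which we take to be at least $\sigma^2/(L\epsilon)$.

Initialize $Y_m^0$ as $-1/(2L)$ times an average of $K$ stochastic gradients at $0$. Proposition~\ref{prop:phi}(b), smoothness, and unbiasedness give
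\[
\E\Phi(Y^0)\le F(0)+\frac{\sigma^2}{2LK}\le F(0)+\frac\epsilon2.
\]
Collecting $\bar Y^0$ and broadcasting the output take two messages per link.

\emph{Strongly convex.} Choose the largest $J$ with $4^J\le\min\{M,\kappa\}$. Take $A_0=1/\mu$, $A=12/\mu$, and $z^0=\bar Y^0$. For any $q\in[1/3,1/2]$ we have $p^{-1}\le2^J\sqrt\Lambda$, so \eqref{eq:T} gives $T=O(\sqrt{\kappa\Lambda})$. Also
\[
\tfrac\mu2\|z^0-x^*\|^2\le F(\bar Y^0)-F^*\le\Phi(Y^0)-F^*.
\]
Theorem~\ref{thm:outer} now gives $\E\Phi(Y^T)-F^*\le\frac12(\E\Phi(Y^0)-F^*)+\epsilon/4$. Restart from $Y^T$, for $\lceil\log(4\Delta/\epsilon)\rceil$ runs in total. The final error is at most $\epsilon$, and Lemma~\ref{lem:link} gives
\begin{equation}\label{eq:generalq}
\E N_e=O\bigl((w_e^\gamma+q^J)\sqrt{\kappa\Lambda}\,\log(\Delta/\epsilon)\bigr).
\end{equation}
For $q=1/2$, use $\Lambda=J+1$ and $2^{-J}\le2(\sqrt{w_e}+\kappa^{-1/2})$.

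\emph{Convex.} Choose the largest $J$ with $4^J\le M$ and $(J+1)4^J\le\kappa$. Take $A_0=1/L$, $A=9R^2/\epsilon$, and $z^0=0$. Since $F(0)-F^*\le LR^2/2$, we have $\E W_0\le3R^2/2$, so the final error is at most $\epsilon$. By \eqref{eq:T},
\[
T=O\bigl((J+1)2^J+\sqrt{(J+1)\kappa}\bigr)=O\bigl(\sqrt{(J+1)\kappa}\bigr).
\]
Maximality of $J$ gives $2^{-J}\le2\sqrt{w_e}+2\sqrt{(J+2)/\kappa}$. Apply Lemma~\ref{lem:link}.
\end{proof}

\subsection{Proof for the Nonconvex Setting}\label{app:nc}

\begin{proof}[Proof for Theorem~\ref{thm:nc}]
\emph{The identity.} Define the linear extrapolation
\[
H_j(t)=G_{t_j}+\frac{t-t_j}{2^j}\bigl(G_{t_j}-G_{t_j-2^j}\bigr).
\]
Then $H_0(t)=G_t$, and $H_j(t)=G_0$ when $2^j>t$. Put $h=2^j$, $s=t_j$, and $\theta=(t-s)/h$. Substitution gives
\[
H_j(t)-H_{j+1}(t)=\begin{cases}
\frac\theta2(G_s-2G_{s-h}+G_{s-2h})&\text{if }t_{j+1}=s,\\
(1+\theta)(G_s-\frac32G_{s-h}+\frac12G_{s-3h})&\text{if }t_{j+1}=s-h.
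\end{cases}
\]
In both cases this equals $\frac{t-t_{j+1}}hV_{j,s}$. Summing over $j$ proves \eqref{eq:identity}.

\emph{The estimation error.} First suppose $\sigma=0$, and let $e_t=g^t-\nabla F(x^t)$. Each $V_{j,s}$ is determined before its batch is drawn. The batch errors, in the order of drawing, are therefore martingale differences. Their second moments are at most $4^{-j}\E\|V_{j,s}\|^2$.

Each batch enters at most $2^j$ iterations, with deterministic coefficients in $[0,2]$. Moreover, $\|V_{j,s}\|^2\le\frac32\|B_{j,s}\|^2+\frac34\|B_{j,s-h}\|^2$. Thus
\begin{equation}\label{eq:ncerr}
\sum_{t<T}\E\|e_t\|^2\le9\sum_j\ \sum_{0<s<T,\ 2^j\mid s}2^{-j}\E\|B_{j,s}\|^2.
\end{equation}

\emph{Summing over scales.} On the integers, let $\psi_{j,s}=2^{-j/2}(\mathbf 1_{(s-h,s]}-\mathbf 1_{(s-2h,s-h]})$, with $h=2^j$. Then
\[
2^{-j/2}B_{j,s}=\sum_t\psi_{j,s}(t)(G_t-G_{t-1}).
\]
For $i\le j$, the function $\psi_{j,s}$ is constant on each half of the support of $\psi_{i,s'}$. Their inner product is therefore $2^{i/2}$ times the jump of $\psi_{j,s}$ at $s'-2^i$. The three jumps of $\psi_{j,s}$ have sizes $2^{-j/2}$, $2\cdot2^{-j/2}$, and $2^{-j/2}$. Hence the absolute inner products sum to at most $4\cdot2^{(i-j)/2}$, whether we sum over $s$ or over $s'$.

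Every absolute row sum of the Gram matrix is thus at most $4\sum_{k\in\mathbb Z}2^{-|k|/2}<24$, which bounds its operator norm. With \eqref{eq:ncerr} and mean-square smoothness,
\[
\sum_{t<T}\E\|e_t\|^2\le216L^2\sum_{t<T}\E\|x^{t+1}-x^t\|^2.
\]

\emph{Descent.} The function $F$ is $L$-smooth, so the step satisfies
\[
F(x^{t+1})\le F(x^t)-\frac{\|\nabla F(x^t)\|^2}{32L}+\frac{\|e_t\|^2}{32L}-\frac{15L}2\|x^{t+1}-x^t\|^2.
\]
Since $216/32<15/2$, summation gives $\frac1T\sum_{t<T}\E\|\nabla F(x^t)\|^2\le32L\Delta/T\le\epsilon^2/2$.

If $\sigma>0$, use fresh oracle calls for every draw. The errors remain martingale differences, and the bound on $\E\|e_t\|^2$ increases by $O(\sigma^2/K)(1+\sum_j4^{-j})$. This is at most $\epsilon^2/2$ for the stated $K$.

\emph{Messages.} There are at most $T/2^j$ batches at level $j$. Each meets $I_e$ with probability at most $\min\{1,4^jw_e\}$, and in that case sends two messages over $e$. Including initialization and output,
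\[
\E N_e\le2+2T\sum_{j\ge0}\min\{2^{-j},2^jw_e\}\le2+8\sqrt{w_e}\,T.\qedhere
\]
\end{proof}

\section{Proofs for the Decentralized Setting}

\subsection{Proof for the Lower Bound}

We build a hard block for each cut and place the blocks in orthogonal subspaces. Smoothness constants do not add under this operation, so all cuts can be hard at once.

Fix a cut $S$ of weight $w$, complemented if necessary so that $1\notin S$. Call $S$ the \emph{odd side} and its complement the \emph{even side}. Let $v_1,\dots,v_\ell\in\R^d$ be orthonormal, and write $\xi_k=\langle v_k,x\rangle$. Given $\eta>0$, call $x$ \emph{$j$-blind} if $|\xi_k|\le\eta\|x\|$ for all $k>j$.

The \emph{error} of a point means its objective gap in (SC) and its squared gradient norm in (NC). The target error is $\varepsilon=\epsilon$ and $\varepsilon=\epsilon^2$, respectively.

\begin{lemma}\label{lem:block}
In (SC) and (NC), there are $\ell$, $\eta>0$, and an integer $h\ge0$ with $h+1\ge c\Gamma(w)$, all independent of $d$, for which the following holds. For every frame $v_1,\dots,v_\ell$ there is an instance satisfying Assumption~\ref{assum}, with each $F_m$ being $\mu$-strongly convex in (SC), such that:
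\begin{enumerate}
\item[(i)] Every $h$-blind point has error at least $16\varepsilon$.
\item[(ii)] Suppose a client queries $x$, and $j\ge0$ has the parity of its side. There are a truncated answer and a test point, both depending only on $x$ and $(v_k)_{k\le j}$. If the test point is $j$-blind, the truncated answer equals the true value and gradient.
\end{enumerate}
\end{lemma}

\begin{proof}
The scaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves smoothness, strong convexity, and (ii). It multiplies initial gaps and errors by $\lambda^2$. For (i), it therefore suffices to show that the error is at least $16\varepsilon/\Delta$ times the initial gap.

\emph{Strongly convex.} Define convex terms
\[
\phi_1(x)=-\xi_1,\qquad\phi_k(x)=\tfrac12\max\{|\xi_{k-1}-\xi_k|,2\eta\|x\|\}^2\quad(2\le k\le\ell).
\]
For each parity $b\in\{0,1\}$, let
\[
f_b(x)=\min_u\Bigl\{\sum_{k\equiv b}\phi_k(u)+\tfrac12\|u-x\|^2\Bigr\}.
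\]
This Moreau envelope is convex and $1$-smooth. If side $b$ has $M_b$ clients, give each of them
\[
\frac{LwM}{2M_b}f_b(x)+\frac\mu2\|x\|^2.
\]
This function is $\mu$-strongly convex and $L$-smooth, because $wM\le M_b$ and $\mu\le L/2$.

For (ii), replace each term $\phi_k(u)$ of that side with $k\ge j+2$ by $2\eta^2\|u\|^2$. Answer with the resulting envelope, and use its minimizing $u$ as the test point. The replaced terms are lower bounds on the original ones, with equality at $j$-blind points. If $u$ is $j$-blind, it therefore also solves the original minimization. The values then agree, and both gradients equal $x-u$.

For (i), first set $\eta=0$. Terms of equal parity act in orthogonal directions, so up to a constant,
\[
F(x)=\mathcal Q(x)-\frac{Lw}2\xi_1,\qquad
\mathcal Q(x)=\frac{Lw}{12}\sum_{k=2}^\ell(\xi_{k-1}-\xi_k)^2+\frac\mu2\|x\|^2.
\]
Let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=2+6/(w\kappa)$. The optimality equations show that the coordinates of $x^*\ne0$ are proportional to $\zeta^k+\zeta^{2\ell+1-k}$.

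The error at $x$ is $\mathcal Q(x-x^*)$. If $\xi_k=0$ for all $k>h$, keep only the terms whose indices all exceed $h$. Their sum, divided by the initial gap $\mathcal Q(x^*)$, tends to $\zeta^{2h}$ as $\ell\to\infty$. Also
\[
\zeta^{-1/2}\le1+\sqrt{6/(w\kappa)}\le\bigl(1+(w\kappa)^{-1/2}\bigr)^3.
\]
Consequently, the choice
\[
h=2\left\lfloor\frac{\ln(\Delta/(32\epsilon))}{24\ln(1+(w\kappa)^{-1/2})}\right\rfloor
\]
gives $\zeta^{2h}\ge32\epsilon/\Delta$ and $h+1\ge c\Gamma(w)$. Fix $\ell$ so that the ratio is at least $24\epsilon/\Delta$.

A positive $\eta$ changes each $f_b(x)$ by at most $C\ell\eta^2(1+\|x\|^2)$. An $h$-blind point is within $\sqrt\ell\,\eta\|x\|$ of a point with $\xi_k=0$ for $k>h$. By strong convexity, only points in a bounded ball can have error below the initial gap. Thus the ratio stays above $16\epsilon/\Delta$ for a sufficiently small $\eta$, independent of $d$.

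\emph{Nonconvex.} We use the following facts from~\cite[Lemmas 1--3 and the proof of Lemma 5]{carmon}. There is a function $\bar f(z)=\varphi_1(z_1)+\sum_{k=2}^\ell\varphi_k(z_{k-1},z_k)$ whose terms have first and second derivatives bounded by an absolute constant. For $k\ge2$, the term $\varphi_k$ vanishes when $|z_{k-1}|\le1/2$. Put
\[
R_0=230\sqrt\ell,\qquad\varrho(x)=\frac x{\sqrt{1+\|x\|^2/R_0^2}},\qquad
f(x)=\bar f\bigl((\langle v_k,\varrho(x)\rangle)_k\bigr)+\frac{\|x\|^2}{10}.
\]
Then $f(0)-\inf f\le12\ell$, and $\|\nabla f(x)\|\ge1/2$ whenever $|\langle v_\ell,\varrho(x)\rangle|<1/2$.

Split $f=f_0+f_1$ by the parity of the terms, sharing the quadratic equally. Each half of $\bar f$ has Hessian norm $O(1)$ and gradient norm $O(\sqrt\ell)$. The map $\varrho$ is $1$-Lipschitz and has second derivative $O(1/R_0)$. Hence both $f_b$ are $L_0$-smooth for an absolute constant $L_0$.

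Put $L'=L\sqrt w/(2L_0)$, and give each client on side $b$ the function $L'Mf_b/M_b$. The average is $L'f$. The squared mean-square smoothness constant is at most $\sum_bL^2wM/(4M_b)\le L^2$.

Take $\eta=1/(4R_0)$. Property (ii) holds by dropping the terms with $k\ge j+2$ and using $x$ as the test point. Let $\ell=\lfloor L'\Delta/(768\epsilon^2)\rfloor$ and $h=\ell-1$. At an $h$-blind point, the error divided by the initial gap is at least $L'/(48\ell)\ge16\epsilon^2/\Delta$.

If this formula gives $\ell=0$, then $\Gamma(w)=O(1)$, and we instead take $\ell=1$, $h=0$, and $\eta=1/2$. Give every client $\frac L2\|x\|^2$, and add $-M\xi_1/|S|$ on the odd side. Property (ii) is immediate. The initial gap is $1/(2L)$, and a $0$-blind point has error $\|Lx-v_1\|^2\ge3/4$. This proves (i), since $L\Delta/\epsilon^2$ is large.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
First consider (SC) and (NC), and assume $\omega\ne0$. Let $\nu$ be the probability distribution with $\nu_S\propto\omega_S\Gamma(w(S))$. For each cut in its support, take the block of Lemma~\ref{lem:block}, with parameter $h_S$ and an independent uniformly random frame. Scale it with $\lambda^2=\nu_S$. The direct sum of the blocks satisfies Assumption~\ref{assum}, and its error is the sum of the block errors.

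We claim that for large $d$, with probability at least $3/4$, block $S$ of the output is $2N(S)$-blind for every $S$.

To prove this, fix the algorithm's random bits. Also fix a \emph{pattern} specifying which directed links are used in which rounds. Force the algorithm to follow this pattern, by discarding other messages and inserting blank ones, and keep its bound on oracle calls. A real execution equals the forced execution of its own pattern. The number of patterns is finite and independent of $d$.

Fix a cut and condition on the frames of all other blocks. During a round, let $i$ count the earlier rounds in which the pattern crosses this cut. Assign to each side the index $j\in\{i,i+1\}$ of its parity. Consider the execution in which that side receives the truncated answers with index $j$ for this block.

By induction, the states on each side depend on this frame only through $(v_k)_{k\le j}$. Local calls and messages within a side preserve this property. A crossing message depends only on $(v_k)_{k\le i+1}$, and after that round both indices are at least $i+1$.

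Each test point $u$ is therefore determined by $(v_k)_{k\le j}$. Given these vectors, each later $v_k$ is uniform on the unit sphere of their orthogonal complement. Hence
\[
\Pr\bigl(|\langle v_k,u\rangle|>\eta\|u\|\bigr)\le2\exp\bigl(-(d-\ell)\eta^2/2\bigr).
\]
The same bound applies to the output. If every test point is blind at its index, Lemma~\ref{lem:block}(ii) shows inductively that the truncated and forced executions coincide. Client~1 is on the even side, so its final index is at most $2i\le2N(S)$. A union bound over patterns, cuts, queries, and frame vectors proves the claim.

On the event in the claim, the error is at least $16\varepsilon\,\nu\{S:2N(S)\le h_S\}$. Correctness gives
\[
\E\,\nu\{S:2N(S)\le h_S\}\le\frac1{16}+\frac14<\frac12.
\]
Every other cut has $N(S)\ge(h_S+1)/2\ge c\Gamma(w(S))$. By the choice of $\nu$, the desired inequality holds on average over the frames. It therefore holds for some fixed frames.

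For (C), apply the (SC) result with $\Delta=C\epsilon$ and $\mu=2\Delta/R^2$. These instances have $\|x^*\|\le R$. Since $\ln(1+s)\le s$, their cut requirements are at least $c(1+\sqrt{wLR^2/\epsilon})$.
\end{proof}

\subsection{From Trees to General Networks}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:lower} applied to one cut at a time.

For the lower bound in (c), linear programming duality gives weights $\omega_S\ge0$ with
\[
\sum_{S:\,e\in\partial S}\omega_S\le\pi_e\quad\text{for all }e,\qquad
\sum_S\omega_S\Gamma(w(S))=\mathrm{LP}(\pi).
\]
Then $\sum_e\pi_eN_e\ge\sum_S\omega_SN(S)$, and Theorem~\ref{thm:lower} applies.

For the upper bounds, fix a cut-feasible $b$. Apply Theorem~\ref{thm:frt} to the shortest-path metric with lengths $\pi_e$. Regard $\mathcal L$ as a tree whose leaves are the clients. Simulate each vertex $S$ at one of its members, and route its link to $S^+$ along a shortest path. This path has price at most $\diam(S^+)$.

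Let $n_e$ be the sum of $\Gamma(w(S))$ over the tree links routed through $e$. By \eqref{eq:tree}, the algorithms of Section~\ref{sec:tree} on this tree have $\E N_e\le C\chi n_e$. Cut-feasibility gives
\[
\sum_e\pi_en_e\le\sum_{S\in\mathcal L\setminus\{[M]\}}\Gamma(w(S))\diam(S^+)
\le\sum_eb_e\sum_{S\in\mathcal L:\,e\in\partial S}\diam(S^+).
\]
The right side has expectation at most $C\log M\sum_e\pi_eb_e$. Some routed tree therefore satisfies
\begin{equation}\label{eq:price}
\sum_e\pi_e\bigl(n_e-C\log M\cdot b_e\bigr)\le0.
\end{equation}
Taking an optimal $b$ proves (c).

There are finitely many laminar families, choices of simulating members, and simple routes. By continuity, for every $\pi\ge0$ some routed tree satisfies \eqref{eq:price}. As in~\cite{racke}, the minimax theorem now gives a distribution on routed trees with $\E n_e\le C\log M\cdot b_e$ for all $e$. Drawing the tree from this distribution proves (b).

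If the graph is a tree, each link is itself a cut. Then $b_e\ge\Gamma(w_e)$, and \eqref{eq:tree} applies directly.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:grid}]
We omit the common factor $\log(\Delta/\epsilon)$. On any graph, weights $1/2$ on the singleton cuts in Theorem~\ref{thm:lower} give $\Omega(\sqrt{M\kappa})$. On a path, unit weights on the initial segments give $\Omega(M\sqrt\kappa)$. Accelerated gradient descent attains the latter bound, with local averaging of oracle calls if they are noisy.

For $k\ge2$, use the tree of dyadic subcubes. There are $M2^{-ki}$ cubes of side $2^i$. Each contains $2^{ki}$ clients and is joined to its parent by a route of length $O(2^i)$. Thus
\[
\sum_{\text{tree links }e}\operatorname{length}(e)\,|I_e|^\gamma=O\Bigl(M\sum_i2^{i(1-k+k\gamma)}\Bigr).
\]
For $k=2$, take $\gamma=1/2$. The sum is $O(M\log M)$, and Corollary~\ref{cor:total} gives the claim.

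For $k\ge3$, take $\gamma=3/5$, so that $q=4^{-3/5}\in[1/3,1/2]$. The sum is then $O(M)$. Since $\kappa\ge M$, we have $4^J=\Theta(M)$ and $\Lambda=\Theta(M^{2\gamma-1})$. Equation~\eqref{eq:generalq} gives $O(|I_e|^\gamma\sqrt{\kappa/M})$ messages on tree link $e$, for a total of $O(\sqrt{M\kappa})$.
\end{proof}

\end{document}
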